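# Highlighted Maps Give Time-Uniform Localization Where the Exact Likelihood Fails: Lateral Slip over Random Terrain

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A highlighted map replaces the likelihood field of Monte Carlo localization (MCL) with shades chosen for accuracy. This article shows that the gain can be unlimited even when the motion and sensor models are known exactly. We study a lattice robot that crosses known i.i.d. terrain with exact forward odometry, bounded symmetric lateral slip, and one noisy beam, using MCL with multinomial resampling. With the exact likelihood, or any map drawn by a fixed local rule, the robot is lost for asymptotically all of the time, whatever the number $N$ of particles. With one lateral coordinate, an explicit long-range map lets two particles keep the error tail below $C\exp(-cr^\gamma)$ at all times, for any prescribed $\gamma<1/2$. Among shift-equivariant maps that use boundedly many neighboring terrain rows, the exponent $1/2$ cannot be attained, and with two or more lateral coordinates no such map prevents the loss. Finally, with one lateral coordinate, modifying the exact likelihood on a vanishing fraction of rows makes MCL converge to the Bayes filter, in long-run average, as $N\to\infty$.

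**INDEX TERMS** Highlighted map, Monte Carlo localization, particle filters, terrain-aided navigation, time-uniform stability.

## I. INTRODUCTION

Monte Carlo localization (MCL) tracks a robot by moving particles according to a motion model and resampling them according to a map [1], [2]. Yoshimura, Maruta, Fujimoto, Sato, and Kobayashi [3] proposed treating every shade of that map as a design variable. They called the result a *highlighted map*, proved that a policy gradient method converges to a local optimum under suitable conditions, and demonstrated improved accuracy in monotonous environments. They also observed that identical objects may need different shades, depending on their surroundings.

Their work raises a basic question. A conventional likelihood field only approximates the sensor, so optimizing it may simply correct modeling errors. If the exact likelihood is available, is there anything substantial left to gain? If so, what does a good map look like, and how close can it bring MCL to the best possible estimator?

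Smoothed and learned likelihoods are common in practice [4], [5]. The recent study [6] bounds the loss caused by reweighting a correct likelihood and reports some stability gains in simulations. Time-uniform guarantees for particle filters use mixing, ergodicity and tightness, or Lyapunov conditions [7]–[10]. Those conditions do not cover a position that diffuses without confinement over statistically uniform terrain. Gerber [11] shows that large errors eventually occur, but this does not determine the fraction of time spent lost. The exact filter for a related problem, a random walk observed through noisy images, is studied by methods of statistical physics in [12], [13]. Those studies do not concern a finite particle population.

This article answers the questions above for a lattice model of terrain-aided navigation [14]. The terrain is i.i.d., forward odometry is exact, and the robot slips symmetrically in $d$ lateral coordinates. The results are the following.

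- **Local maps fail.** For every $N$, the long-run accuracy of MCL is zero with any map drawn by a fixed local rule. This includes the exact likelihood.
- **Two particles suffice when $d=1$.** A closed-form highlighted map gives a stretched-exponential error bound, uniformly in time. It also recovers from any initial displacement.
- **The exponent and the dimension are sharp for rule-based maps.** In this class, defined in Section II-C, the critical tail exponent is $1/2$ when $d=1$, and every map fails when $d\ge2$.
- **Highlighting is asymptotically optimal when $d=1$.** A sparse randomized modification of the exact likelihood brings the long-run mean square error within $CN^{-\alpha}$ of the minimum over all estimators, for a small absolute $\alpha>0$.

To our knowledge, such a separation between the exact likelihood and a designed one has not been proved before.

Several ideas come from earlier work. Our map acts like the early–late correlator of a delay-lock loop [15], extended to all scales. Blurring a template to widen its basin of attraction is familiar in visual tracking [16]. The proofs adapt Moser's logarithmic energy estimate [17], subgeometric drift arguments [18], the martingale decomposition of particle filters [19], and the relative entropy approach to filter stability [20].

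Section II defines the model and the design problem. Section III constructs the maps and states the theorems, and Section IV discusses their scope. The proofs are in the appendices.

*Notation:* On $\mathbb Z^d$, $|\cdot|$ is the $\ell^1$ norm. For functions on the lattice, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $\ell^1$ and $\ell^2$ norms. We write $u^+=\max(u,0)$. The positive constants $c,C$ may change from line to line and may depend on the model.

## II. PROBLEM FORMULATION

### A. TERRAIN, ROBOT, AND SENSOR

The ground consists of cells $(t,y)\in\mathbb Z\times\mathbb Z^d$. The cells with a given $t$ form *row $t$*. At time $t$, the robot is in cell $(t,x_t)$, with $x_0=0$. The case $d=1$ describes a robot crossing a plane. We assume the following throughout.

**(A1)** The terrain values $o(t,y)$ are i.i.d. in a finite set, and each value has positive probability. The whole terrain is known to the map designer.

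**(A2)** The slips $\xi_t=x_t-x_{t-1}$ are i.i.d. and independent of the terrain. Their law $\mu$ is symmetric and has support $\{-K,\dots,K\}^d$, where $K\ge1$.

**(A3)** Given the terrain and the path, the readings $z_t$ are independent with laws $W(\cdot\mid o(t,x_t))$ on a finite set $\mathcal Z$. All values $W(z\mid o)$ are positive, and $W(\cdot\mid o)$ is not the same for all $o$.

Thus, landmarks may be rare and the sensor may be very noisy.

### B. MONTE CARLO LOCALIZATION

A *map* assigns a positive shade $m(t,y,z)$ to the voxel that a beam from $(t,y)$ hits when its reading is $z$. This is the one-beam case of the measurement model in [3, Eq. (2)], with its affine constants absorbed into $m$. The *exact likelihood field* is

$$m_{\rm ex}(t,y,z):=W(z\mid o(t,y)).\tag{1}$$

All $N$ particles start at one site $e_0$, which is $0$ unless stated otherwise. At time $t$, MCL performs three steps.

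1) Add an independent displacement with law $\mu$ to each particle.
2) Give a particle at $y$ the weight $m(t,y,z_t)$.
3) Draw $N$ particles independently, with probabilities proportional to the weights.

Let $\chi_t$ be the resulting particles, $\pi_t^N$ their empirical distribution, and $h(\chi_t)$ their mean. The error is $e_t:=h(\chi_t)-x_t$.

### C. RULE-BASED AND LOCAL MAPS

A map is *rule-based* if there are an integer $p\ge1$ and a measurable function $\Phi$ such that, almost surely,

$$\frac{m(t,y+v,z)}{m(t,y,z)}=\Phi\Big(v,z,\big(o(t+i,y+u)\big)_{|i|\le p,\ u\in\mathbb Z^d}\Big)$$

for all $t,y,v,z$. The rule is the same everywhere, but it may look arbitrarily far sideways. Only ratios appear because only ratios affect MCL.

A map is *local* if $m(t,y,z)$ is a fixed function of $z$ and $(o(t+i,y+u))_{|i|\le p,\,|u|\le p}$. Local maps are rule-based. They include (1), all its powers, and all blurs of finite radius. When $o$ is a surface height, they also include the conventional field based on the distance to the nearest occupied voxel.

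### D. HIGHLIGHTED MAP GENERATION PROBLEM

Following [3], we measure accuracy by

$$\bar J_T(m):=\sum_{t=1}^T E\exp(-e_t^\top Ae_t),\tag{2}$$

where $A$ is positive definite. Here $E$ averages over all the randomness, including the terrain and the readings. The map may depend on the terrain and on auxiliary random numbers, but not on the run used to evaluate it.

Let $\pi_t$ be the law of $x_t$ given the terrain and $z_{1:t}$, and let $\hat x_t$ be its mean. This *Bayes filter* minimizes the mean square error among all estimators based on those data.

**Problem 1:** Determine which maps keep $\bar J_T(m)/T$ away from zero as $T\to\infty$, and how closely MCL with a designed map can follow the Bayes filter.

## III. HIGHLIGHTED MAP GENERATION

Both constructions below are for $d=1$.

### A. LONG-RANGE HIGHLIGHTED MAP

By (A3), we can choose $s:\mathcal Z\to\{-1,1\}$ such that

$$\phi(o):=E[s(z_t)\mid o(t,x_t)=o]-E\,s(z_t)$$

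is not identically zero. For $0<\gamma<1/2$, define

$$G_t(y):=\sum_{u\in\mathbb Z}\big(|u|^\gamma-|u-y|^\gamma\big)\,\phi(o(t,u)).\tag{3}$$

The terms are independent and centered. Their coefficients are $O(|u|^{\gamma-1})$ and hence square summable, so the series converges almost surely and in $L^2$. The *long-range map* is

$$m_\gamma(t,y,z):=\exp\big(s(z)G_t(y)\big).\tag{4}$$

The differences of $G_t$ commute with shifts and reflections of the terrain, so $m_\gamma$ is rule-based.

The intuition is that the cell under the robot contributes a slope of order $r^{\gamma-1}$ at distance $r$. This slope is correlated with the reading and pulls the particles toward the robot. All other cells contribute unbiased noise. A pull stronger than $1/r$ can confine a random walk, while square summability keeps the noise finite. These two requirements are compatible in one dimension.

### B. SPARSE HIGHLIGHTING OF THE EXACT LIKELIHOOD FIELD

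Fix $N\ge2$ and $\gamma=1/3$. We use three kinds of rows. A *blank* row has $m=1$. An *exact* row has $m=m_{\rm ex}$. A *sharp* row has

$$m(t,y,z)=\exp\big(\lambda_t[s(z)G_t(y)+\Gamma(t,y)]\big),\tag{5}$$

where the $\Gamma(t,y)$ are i.i.d. standard Gumbel variables and $\lambda_t:=N^2t^{10}\log(2N^2t^{10})$.

A *segment of size $k$* has $k^{10}$ rows. The first $k$ are blank, the last two are sharp, and the others are exact. Put

$$\alpha:=10^{-5},\qquad n:=\max(n_0,\lceil N^\alpha\rceil),\qquad n':=n^{183},\qquad \eta:=(n')^{-40},$$

where $n_0$ is a sufficiently large constant of the model. The map $m^{(N)}$ consists of consecutive segments with i.i.d. sizes. A segment is *long*, of size $n'$, with probability $\eta$. Otherwise it is *short*, of size $n$. The construction does not depend on the horizon $T$.

### C. THEORETICAL ANALYSIS

The first theorem limits what a rule can achieve.

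**Theorem 1:** Assume (A1)–(A3). Let $N\ge1$, and let $m$ be rule-based.

(a) If $m$ is local, or if $d\ge2$, then for every $r$,

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^TP(|e_t|\le r)=0.\tag{6}$$

In particular, $\bar J_T(m)/T\to0$.

(b) If $d=1$, then as $r\to\infty$,

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TP(|e_t|\ge r)\ge\exp\big(-o(\sqrt r)\big).\tag{7}$$

**Proof:** Given in Appendix A.

The second theorem shows that the long-range map attains every exponent below the one in (7).

**Theorem 2:** Assume (A1)–(A3), $d=1$, and $0<\gamma<1/2$. Run MCL with $N=2$ and the map $m_\gamma$. There are $c,C>0$ such that, for every initial error $e_0$, every $t\ge e_0^2$, and every $r\ge0$,

$$P(|e_t|\ge r)\le C\exp(-cr^\gamma).\tag{8}$$

**Proof:** Given in Appendix B.

Thus, two particles with $m_\gamma$ have positive long-run accuracy, whereas any finite number of particles with $m_{\rm ex}$ have none. The third theorem removes the remaining gap to the Bayes filter as $N$ grows.

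**Theorem 3:** Assume (A1)–(A3) and $d=1$. There is a constant $C$ such that, for every $N\ge2$, MCL with $m^{(N)}$ satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\Big(\|\pi_t^N-\pi_t\|_1^2+|h(\chi_t)-\hat x_t|^2\Big)\le CN^{-\alpha}.\tag{9}$$

The expected long-run fraction of rows in which $m^{(N)}$ differs from $m_{\rm ex}$ is also at most $CN^{-\alpha}$.

**Proof:** Given in Appendix C.

Since $\hat x_t$ is a conditional mean,

$$Ee_t^2=E|\hat x_t-x_t|^2+E|h(\chi_t)-\hat x_t|^2.$$

The first term is bounded uniformly in time by Theorem 2. Hence $m^{(N)}$ gives a finite long-run mean square error for every $N\ge2$, within $CN^{-\alpha}$ of the minimum. With $m_{\rm ex}$, that error is infinite by Theorem 1. Also, the reward in (2) is Lipschitz, so the long-run accuracy with $m^{(N)}$ is within $CN^{-\alpha/2}$ of that of the Bayes filter.

**Remark 1:** The failure for $d\ge2$ occurs even with ample information. Suppose that the mutual information $I(o;z)$ exceeds the entropy $H(\mu)$, and let $\bar W$ be the marginal law of a reading. Consider the candidate paths whose last meeting with the true path is at time $t-j$. Their posterior mass is at most

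$$S\Big/\prod_{t-j<i\le t}\mu(\xi_i)W(z_i\mid o(i,x_i)),$$

where $S$ is the total weight of the continuations that avoid the true path. Given that path, its terrain, and the readings, $ES\le\prod_i\bar W(z_i)$. For $0<\theta<1$, the bound $\min(1,u)\le u^\theta$ and Jensen's inequality show that the expected mass is at most

$$\Big(E\big[\big(\bar W(z)/(\mu(\xi)W(z\mid o))\big)^\theta\big]\Big)^j.$$

The base equals $1$ at $\theta=0$, with derivative $H(\mu)-I(o;z)<0$. The Bayes filter therefore has exponential error tails, although every rule-based MCL satisfies (6).

## IV. CONCLUSION

In the model (A1)–(A3) with $d=1$, highlighting makes the difference between zero long-run accuracy and asymptotically Bayes-optimal estimation. The gain does not come from correcting the sensor model. It comes from guiding particles that have lost the robot, which no fixed local rule can do.

The results are theoretical, and no experiments are reported. The proofs use exact forward odometry and independent terrain, so they do not cover longitudinal slip in a corridor. The constructed shades are unbounded, and the exponent $\alpha$ is far too small to have practical meaning. Theorem 1 concerns rule-based maps only. Whether an unrestricted map can succeed for $d\ge2$ remains open.

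## APPENDIX A
## PROOF OF THEOREM 1

In this appendix, constants may depend on $N$ and the rule.

At each resampling, all $N$ draws select the heaviest particle with probability at least $N^{-N}$, where ties are broken by index. We may therefore begin each resampling with an independent coin of success probability $N^{-N}$. On success, every draw selects that particle. On failure, an independent uniform number generates the draws from the residual law.

Call $\tau\in\{3p,6p,\dots\}$ a *regeneration time* if the coin at time $\tau-p$ succeeds and all particle displacements at times $\tau-p+1,\dots,\tau+p$ are zero. These events are i.i.d. and involve only the filter's random numbers. Let $\tau_1<\tau_2<\cdots$ be the regeneration times. Their gaps $n_k:=\tau_{k+1}-\tau_k$ are i.i.d. with exponential tails.

At $\tau_k$, all particles occupy one site. Their motion up to $\tau_{k+1}$ uses weights only at times $\tau_k+p+1,\dots,\tau_{k+1}-p$. It therefore uses only terrain rows $\tau_k+1,\dots,\tau_{k+1}$. By (A1) and shift equivariance, $\bar e_k:=e_{\tau_k}$ is a Markov chain, and $n_k$ is independent of $\bar e_k$.

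Let $q_e(a)$ be the probability of a step from $e$ to $e+a$. Let $q(a)$ be the same probability when the readings are replaced by i.i.d. copies independent of everything else. It does not depend on $e$.

**Lemma 1:** The following bounds hold.

**(Q1)** $q_e(a),q(a)\le C\exp(-c|a|)$, and $q_e(a)\ge c$ for $|a|\le1$.

**(Q2)** $\sum_e(q_e(a)-q(a))^2\le C\exp(-c|a|)$.

**(Q3)** If the map is local, then $|q_e(a)-q(a)|\le C\exp(-c|e|-c|a|)$.

**Proof:** A cycle of length $n$ changes the error by at most $2dKn$. With probability bounded below, the cycle has length $3p$, no particle moves, and the robot moves by a prescribed $-a$ with $|a|\le1$. This proves (Q1).

Now fix the filter's random numbers and the slips in one cycle. These determine $n$. Translate so that the particles start at $0$ and the robot at $-e$.

For a local map and $|e|>2dKn+p$, the readings are independent of all shades that the particles can reach. The two conditional laws then agree. Since both vanish for $|a|>2dKn$, (Q3) follows.

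For (Q2), generate in advance an independent reading $\zeta(j,y)\sim W(\cdot\mid o(j,y))$ for each cell, so that $z_j=\zeta(j,x_j)$. Replace the readings by independent copies one at a time. To estimate the effect of replacing reading $j$, condition also on all $(o,\zeta)$ outside row $j$ and on the other copies.

Terrain row $j$ affects the weights only in the time window $[j-p,j+p]\cap[1,n]$. The configuration entering this window is now fixed. The final displacement is a fixed function of the configuration leaving it. For configurations $\chi,\chi'$ and a string $\mathbf z$ of readings in the window, let $F_{\chi,\mathbf z,\chi'}$ indicate that these readings take the filter from $\chi$ to $\chi'$. This function of row $j$ does not depend on $e$.

The replacement changes the probability of the step $a$ by at most

$$\sum_{\chi,\mathbf z,\chi'}\big|\operatorname{Cov}\big(F_{\chi,\mathbf z,\chi'},\mathbf 1\{\zeta(j,x_j)=\mathbf z_j\}\big)\big|.$$

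As $e$ varies, $x_j$ runs through distinct cells, so the indicators are independent. By Bessel's inequality, each covariance has $\ell^2$ norm at most $1$ as a function of $e$. There are at most $Cn^{2dN}$ triples. Summing over $j$ and using Minkowski's inequality gives

$$\|q_\cdot(a)-q(a)\|_2\le CE\big[n^{2dN+1};\,2dKn\ge|a|\big].$$

This proves (Q2). ∎

**Lemma 2:** Let $d\le2$, and let $q_e,q$ satisfy (Q1) and (Q2). Suppose that the chain has a stationary distribution $\Pi$, and put $f:=\log\Pi$. Then $q$ has mean zero, and

$$b(e):=\max_{|a|=1}|f(e+a)-f(e)|$$

is square summable.

**Proof:** By (Q1) and stationarity, $\Pi$ is positive and $b$ is bounded.

Fix a coordinate $i$ and put $B_R(e,a):=(e_i+a_i-R)^+-(e_i-R)^+$. Since $|B_R|\le|a|$, stationarity, truncation, and dominated convergence give

$$\sum_{e,a}\Pi(e)q_e(a)B_R(e,a)=0.\tag{10}$$

By (Q2), the mean of $q_e$ tends to that of $q$ as $|e|\to\infty$. Suppose that the $i$-th coordinate of the limit is positive. For large $R$, the sum over $a$ in (10) is then positive when $e_i>R$ and nonnegative otherwise. This is impossible. Reversing the coordinate excludes a negative mean as well.

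For large $L$, define

$$w(e):=\exp(-|e|/L),\qquad \mathcal E:=\sum_ew(e)b(e)^2,\qquad \Delta:=f(e+a)-f(e).$$

Stationarity gives $\sum_{e,a}q_e(a)w(e+a)\exp(-\Delta)=\sum_ew(e)$. Consequently,

$$\sum_{e,a}q_e(a)w(e+a)\big(\exp(-\Delta)-1+\Delta\big)=I_1+I_2+I_3,\tag{11}$$

where

$$\begin{aligned}
I_1&=-\sum_{e,a}(q_e(a)-q(a))\,(w(e+a)-w(e)),\\
I_2&=\sum_{e,a}(q_e(a)-q(a))\,w(e+a)\Delta,\\
I_3&=\sum_{e,a}q(a)\,w(e+a)\Delta.
\end{aligned}$$

Every term on the left of (11) is nonnegative, and those with $|a|=1$ sum to at least $c\mathcal E$.

We have $|w(e+a)-w(e)|\le w(e)(|a|/L)\exp(|a|/L)$ and $\|w\|_2\le CL^{d/2}$. Thus, (Q2) gives $|I_1|\le CL^{d/2-1}\le C$.

Write $\Delta$ as a sum of $|a|$ unit increments along a shortest lattice path. This shows that $w(e+a)\Delta$ has $\ell^2$ norm in $e$ at most $|a|\exp(|a|/L)\mathcal E^{1/2}$. Hence $|I_2|\le C\mathcal E^{1/2}$.

In $I_3$, each unit increment is $\pm(f(u+\mathbf u_i)-f(u))$, where $\mathbf u_i$ is a coordinate vector and $u$ is a translate of $e$. Replace its factor $w(e+a)$ by $w(u)$. The resulting sum is

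$$\sum_aq(a)\sum_ia_i\sum_uw(u)\big(f(u+\mathbf u_i)-f(u)\big)=0,$$

because $q$ has mean zero. The replacement costs at most

$$\frac CL\sum_uw(u)b(u)\le CL^{d/2-1}\mathcal E^{1/2}.$$

Therefore $c\mathcal E\le C+C\mathcal E^{1/2}$, uniformly in $L$. Letting $L\to\infty$ finishes the proof. ∎

We now exclude a stationary distribution in each case of part (a).

*Case $d=2$.* Take the random path from the origin that moves from $(i,j)$ to $(i+1,j)$ with probability $(i+1)/(i+j+2)$, and otherwise to $(i,j+1)$. After $k$ steps, it is uniform on the $k+1$ points with $i,j\ge0$ and $i+j=k$. The expected variation of $f$ over $r\ge2$ steps is at most

$$\sum_{k<r}\frac1{k+1}\sum_{i=0}^kb(i,k-i)\le C\|b\|_2\sqrt{\log r}.$$

Thus, each sphere $|e|=r$ contains a point with $\Pi(e)\ge c\exp(-C\sqrt{\log r})$. This contradicts summability.

*Case $d>2$.* Project $\Pi$ onto the first two coordinates. The projection is stationary for the kernel obtained by averaging the projected $q_e$ over the other coordinates, under $\Pi$. That kernel satisfies (Q1). It also satisfies (Q2), since each average is bounded by a supremum and hence by an $\ell^2$ norm over the other coordinates. The preceding case applies.

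*Case $d=1$.* For any rule-based map with a stationary distribution, Lemma 2 gives

$$\Pi(r)\ge\Pi(0)\exp\Big(-\sum_{0\le u<r}b(u)\Big)=\exp\big(-o(\sqrt r)\big).\tag{12}$$

Suppose that the map is local, and write $q_e=q+(q_e-q)$ in (10). By Jensen's inequality, the $q$-part is nonnegative for each $e$. Its term at $e=R$ is at least $q(1)\Pi(R)\ge c\Pi(R)$. Since $B_R$ vanishes unless $|e|+|a|>R$, (Q3) bounds the remaining part by $C\exp(-cR)$. Hence $\Pi(R)\le C\exp(-cR)$, contradicting (12).

For an irreducible chain without a stationary distribution, $P(|\bar e_k|\le r)\to0$ for every $r$. The expected number of times $t\le T$ with $|e_t|\le r$ is at most

$$E\tau_1+\sum_{k\le T}E\big[n_k\mathbf 1\{|\bar e_k|\le r+2dKn_k\}\big].$$

This is $o(T)$, because $n_k$ is integrable and independent of $\bar e_k$. Part (a) follows, and so does (b) when no stationary distribution exists.

If $\Pi$ exists and $d=1$, the long-run frequency of regeneration times with error $r$ is $\Pi(r)/En_1$. Then (12) proves (b). ∎

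## APPENDIX B
## PROOF OF THEOREM 2

Place the robot at lateral position $0$, and omit the row index. For a finite nonempty $Y\subset\mathbb Z$, put

$$\psi(Y):=E\,\frac{\sum_{y\in Y}y\exp(s(z)G(y))}{\sum_{y\in Y}\exp(s(z)G(y))}.$$

Define $\psi^0(Y)$ in the same way, but with $z$ independent of the terrain. The function $\psi^0$ commutes with shifts and reflections of $Y$. Also, $\psi(-Y)=-\psi(Y)$, so it suffices to consider positive errors.

**Lemma 3:** If $Y\subset[r,\infty)$ with $r\ge1$, then $\psi(Y)\le\psi^0(Y)$. If also $Y\subset[r,r+2K]$ and $Y$ has at least two points, then

$$\psi(Y)\le\psi^0(Y)-cr^{\gamma-1}.$$

**Proof:** Write $G(y)=-\phi_0y^\gamma+G'(y)$ on $Y$, where $\phi_0=\phi(o(0))$. The field $G'$ is independent of $(o(0),z)$.

For $\sigma=\pm1$ and real $a$, put probabilities proportional to $\exp(\sigma(-ay^\gamma+G'(y)))$ on $Y$. Let $F_\sigma(a)$ be the mean of $y$ under these probabilities, averaged over $G'$. Then

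$$F_\sigma'(a)=-\sigma E\operatorname{Cov}(y,y^\gamma).$$

The covariance is nonnegative because $y^\gamma$ is increasing. Moreover, $E\phi_0=0$ and

$$P(s(z)=\sigma\mid o(0))-P(s(z)=\sigma)=\sigma\phi_0/2.$$

Since $|\phi_0|\le2$, we obtain

$$\psi(Y)-\psi^0(Y)=\frac12\sum_\sigma E\big[\sigma\phi_0(F_\sigma(\phi_0)-F_\sigma(0))\big]\le-E\phi_0^2\inf_{\sigma,\,|a|\le2}E\operatorname{Cov}(y,y^\gamma).$$

This proves the first assertion.

If $Y\subset[r,r+2K]$, the differences of $G'$ on $Y$ have uniformly bounded variance. With probability at least $1/2$, all the probabilities on $Y$ are therefore at least $c$. On that event, the covariance is at least $c\gamma(r+2K)^{\gamma-1}$. ∎

Suppose that $N\ge2$ particles start at one site with a large error $e>0$. Let $Y$ be the set of sites occupied after the move, relative to the robot's new position. Its law is symmetric about $e$, so $E\psi^0(Y)=e$. It has at least two points with probability at least $1-\max\mu$. Lemma 3 gives

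$$E\psi(Y)\le e-ce^{\gamma-1},\tag{13}$$

with $c$ independent of $N$.

Now let $N=2$. At each resampling, the particles coincide with conditional probability at least $1/2$. Let $\bar e_k$ be the errors at successive coincidence times, starting with $\bar e_0=e_0$. They form a Markov chain. A cycle lasts more than $j$ steps with probability at most $2^{-j}$, so its increment $\Delta$ has a uniform exponential tail.

Let $Y_j$ be the occupied set, relative to the robot, after move $j$ of a cycle. A set with at most two points is symmetric about its midpoint, which therefore equals $\psi^0(Y_j)$. The moves and slips have mean zero, so

$$E\Delta=\sum_{j\ge1}E\big[\mathbf 1\{\text{the cycle has at least }j\text{ steps}\}\,(\psi-\psi^0)(Y_j)\big].$$

Start from a large $e>0$. The first term is at most $-ce^{\gamma-1}$ by (13). The terms with $j\le e/(4K)$ are nonpositive by Lemma 3. The remaining terms sum to at most $\sum_{j>e/(4K)}2Kj\,2^{1-j}$. Thus $E\Delta\le-ce^{\gamma-1}$.

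Put $V(e):=\exp(\theta|e|^\gamma)$. Apply Taylor's formula on $|\Delta|\le|e|/2$ and the exponential tail bound elsewhere. For small $\theta$ and large $|e|$,

$$\frac{EV(e+\Delta)}{V(e)}\le1-(c\theta-C\theta^2)|e|^{2\gamma-2}+C|e|^{\gamma-2}.$$

Fixing $\theta$ small, we obtain an $r_1$ such that

$$EV(e+\Delta)\le V(e)\big(1-c|e|^{2\gamma-2}\big)\qquad(|e|>r_1).\tag{14}$$

For $|e|\le r_1$, the left side is bounded.

Let $\kappa$ be the first $k\ge1$ with $|\bar e_k|\le r_1$, and put $M:=\max_{k\le\kappa}|\bar e_k|$. The supermartingale maximal inequality and iteration of (14) give, respectively,

$$P(M\ge R)\le CV(e_0)\exp(-\theta R^\gamma),$$

$$P(\kappa>k,\ M<R)\le CV(e_0)\exp(-ckR^{2\gamma-2}).$$

Choose $R=k^{1/(2-\gamma)}$ and put $\beta:=\gamma/(2-\gamma)$. Then $P(\kappa>k)\le CV(e_0)\exp(-ck^\beta)$.

Let $\tau$ be the actual time at which cycle $\kappa$ ends. The number of coincidences in $t$ steps stochastically dominates a binomial $(t,1/2)$ variable. Hence

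$$P(\tau>t)\le CV(e_0)\exp(-ct^\beta).$$

If $\tau>t$ and $|e_t|\ge r$, then either $M\ge r/2$ or there was no coincidence in the last $\lfloor r/(4K)\rfloor$ steps. This has probability at most $CV(e_0)\exp(-cr^\gamma)$. Taking the geometric mean of the two bounds gives

$$P(\tau>t,\ |e_t|\ge r)\le CV(e_0)\exp(-ct^\beta-cr^\gamma).$$

Decompose according to the last coincidence time with error at most $r_1$. Since $\sum_t\exp(-ct^\beta)<\infty$,

$$P(|e_t|\ge r)\le C\exp(-cr^\gamma)\big(1+V(e_0)\exp(-ct^\beta)\big).$$

The last factor is bounded for $t\ge e_0^2$, because $2\beta>\gamma$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

Here $\gamma=1/3$, and $c,C$ are independent of $N$. Put

$$\ell:=n^{10},\qquad \ell':=(n')^{10},\qquad D:=n^{1/3},$$

so that $\eta=(\ell')^{-4}$. We take $n_0$ large enough whenever needed.

### A. PRELIMINARIES

In a sharp row, call the occupied site that maximizes $s(z_t)G_t(y)+\Gamma(t,y)$ the *best site*. By the Gumbel maximum identity, it is distributed over the occupied set $Y$ with probabilities proportional to $\exp(s(z_t)G_t(y))$. Its expected position relative to the robot is thus $\psi(Y)$.

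The difference of two independent Gumbel variables has density at most $1/4$. The two highest scores therefore differ by less than $u$ with probability at most $N^2u/4$. Otherwise, some draw misses the best site with probability at most $N^2\exp(-\lambda_tu)$. Taking $u=N^{-2}t^{-10}$ shows that the row fails to place all particles at the best site with probability at most $t^{-10}$.

We may ignore these failures. Let $\bar e_i$ be the error of the first particle at the start of segment $i$. Compare this segment with an ideal one that starts with all particles at that site and has no failures. They agree except with probability $Ci^{-10}$. All errors in both are at most $C_Ni$, for a constant $C_N$ depending on $N$. The quantities below grow at most like fourth powers of the errors, so their expectations change by $O(i^{-6})$ for fixed $N$. These changes are summable and do not affect time averages.

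Theorem 2 also controls the Bayes filter. Given the terrain and readings, $x_t$ and an independent sample from $\pi_t$ have the same law, and both are independent of the two-particle estimate. The triangle inequality through that estimate gives

$$E\,\pi_t\{y:|y-x_t|>r\}\le C\exp(-cr^{1/3}).\tag{15}$$

Likewise, $E\log(1/\pi_t(x_t))$ is at most the entropy of the two-particle error. By (8), it is bounded uniformly in $t$.

### B. ONE SEGMENT

Count time from the start of a segment, where all particles are at $y_0$. The symbol $\pi_t$ still denotes the posterior given the entire past. Let $\nu_t$ be the deterministic filter recursion started from $\delta_{y_0}$ with the segment's weights. Define

$$\varepsilon:=C_1\big(n^{4575}N^{-1/4}+N\exp(-c_1n^{1/9})\big),\tag{16}$$

with $C_1$ sufficiently large and $c_1$ sufficiently small.

**Lemma 4:** Consider a segment of size $k\in\{n,n'\}$ with $|y_0-x_0|\le k^{1/3}$, and let $k^3\le t\le k^{10}-2$. With probability at least $1-\varepsilon$, all particles are within $D/2$ of $x_t$ and $\|\pi_t^N-\nu_t\|_1\le N^{-1/4}$. Also,

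$$E\nu_t\{y:|y-x_t|>D/2\}\le\varepsilon.$$

**Proof:** We use the local limit theorem [21, Thm. 2.3.11]. For an aperiodic centered walk with bounded steps and variance $v$, there is a $\rho>0$ such that

$$\mu^{*k}(x)=(2\pi vk)^{-1/2}\exp\Big(-\frac{x^2}{2vk}+O\big(k^{-1/2}+|x|^3k^{-2}\big)\Big)\qquad(|x|<\rho k).$$

A shift by at most $k^{1/3}$ thus changes $\mu^{*k}(x)$ by a bounded factor when $|x|\le k^{2/3}$. The remaining values have total probability at most $C\exp(-ck^{1/3})$.

Let $E_0$ refer to a robot that really starts at $y_0$. The filter ignores the first $k$ readings. Consequently,

$$EF\le CE_0F+C\exp(-ck^{1/3})\tag{17}$$

for every $F\in[0,1]$ depending on the terrain, the filter's random numbers, the path from time $k$ on, and the readings after time $k$. It therefore suffices to work under $E_0$.

Under this law, $\nu_t$ is the posterior given the terrain and $z_{k+1:t}$. Start the two-particle filter of Theorem 2 at $y_0$ at time $k$. Its initial error is at most $Kk$, and $t-k\ge(Kk)^2$. Thus, (15) holds for $\nu_t$.

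Next fix the terrain and readings, and put $g_j(y):=m(j,y,z_j)$. Let $\tilde\pi_j^N$ be the empirical distribution after move $j$, before resampling. Define

$$\nu_j^-:=\nu_{j-1}*\mu,\qquad Z_j^N:=\prod_{i\le j}\tilde\pi_i^N(g_i),\qquad Z_j:=\prod_{i\le j}\nu_i^-(g_i).$$

For a site $y^*$ and a random walk $X$ with step law $\mu$, put

$$H_j(y):=E\Big[\mathbf 1\{X_t=y^*\}\prod_{i=j}^tg_i(X_i)\ \Big|\ X_j=y\Big].$$

Given the moved particles at time $j-1$, those at time $j$ are i.i.d. Induction therefore shows that $Z_{j-1}^N\tilde\pi_j^N$ has mean $Z_{j-1}\nu_j^-$. It also shows that

$$Z_{j-1}^N\tilde\pi_j^N(H_j)\quad(j=1,\dots,t),\qquad\text{followed by}\qquad Z_t^N\pi_t^N(y^*),$$

is a martingale with mean $Z_t\nu_t(y^*)$.

The conditional variance of increment $j\le t$ is at most $(Z_{j-1}^N)^2/N$ times the conditional mean of $\tilde\pi_j^N(H_j^2)$. By Cauchy–Schwarz, its expected absolute value is at most $N^{-1/2}Z_{j-1}\nu_j^-(H_j^2)^{1/2}$. For the final resampling, the bound is $N^{-1/2}Z_t$.

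Let $\nu_{j|t}$ be the posterior of $x_j$ given the terrain and $z_{k+1:t}$. Then $Z_{j-1}\nu_j^-(y)H_j(y)/Z_t\le\nu_{j|t}(y)\le1$, so

$$\frac{Z_{j-1}^2\nu_j^-(H_j^2)}{Z_t^2}\le\sum_{y:\,\nu_j^-(y)>0}\frac{\nu_{j|t}(y)}{\nu_j^-(y)}.$$

By the tower property, the right side has $E_0$-expectation at most $2Kj+1$. Summing over increments and reachable sites gives

$$E_0\frac{\|Z_t^N\pi_t^N-Z_t\nu_t\|_1}{Z_t}\le Ck^{25}N^{-1/2}.\tag{18}$$

Except with probability $Ck^{25}N^{-1/4}$, the ratio in (18) is at most $N^{-1/4}/2$. In that case, $\|\pi_t^N-\nu_t\|_1\le N^{-1/4}$ and $Z_t^N\ge Z_t/2$.

Finally, let $\mathcal F:=\{y:|y-x_t|>D/2\}$. If $Z_t^N\ge Z_t/2$ and some particle lies in $\mathcal F$, then $Z_t^N\pi_t^N(\mathcal F)/Z_t\ge1/(2N)$. By unbiasedness and Markov's inequality, this has probability at most

$$2NE_0\nu_t(\mathcal F)\le CN\exp(-cn^{1/9}).$$

Since $k^{25}\le n^{4575}$, (17) proves the lemma. ∎

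The last two rows change any particle's error by at most $4K$. Hence a segment as in Lemma 4 ends with error at most $D$, except with probability $\varepsilon$.

**Lemma 5:** Condition on the sequence of segment sizes. For a short segment, let $\mathcal G$ be the event $|y_0-x_0|\le D$. Then

$$\sum_{t=n+1}^{\ell-2}E\big[\mathbf 1_{\mathcal G}\|\nu_t-\pi_t\|_2^2\big]\le Cn.\tag{19}$$

**Proof:** Let $\omega_t$ be the posterior when $x_n$ is also revealed. On these rows, $\omega$, $\nu$, and $\pi$ obey the same exact recursion. Fix $\vartheta\in\{\nu,\pi\}$, and write $\omega_t^-,\vartheta_t^-$ for the predicted position laws. Let $\mathcal K_t$ be the relative entropy of the reading law predicted by $\omega$ with respect to that predicted by $\vartheta$.

The likelihood ratio of $z_{n+1:\ell-2}$ under the initial laws $\delta_{x_n}$ and $\vartheta_n$ is at most $\min(1/\vartheta_n(x_n),C^\ell)$. The chain rule gives

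$$\sum_tE[\mathbf 1_{\mathcal G}\mathcal K_t]\le E\big[\mathbf 1_{\mathcal G}\min\big(\log(1/\vartheta_n(x_n)),C\ell\big)\big]\le Cn.$$

For $\vartheta=\pi$, the last step uses the entropy bound following (15). For $\vartheta=\nu$, we have $\nu_n(x_n)\ge c^n$ unless $|x_n-y_0|>Kn$. Given $\mathcal G$, this exception has probability at most $C\exp(-cn)$.

The two predicted probabilities of $s(z_t)=1$ differ by

$$\frac12\sum_y\big(\omega_t^-(y)-\vartheta_t^-(y)\big)\phi(o(t,y)).$$

Row $t$ is independent of $\mathcal G$ and of the predicted position laws. Pinsker's inequality and (A1) therefore yield

$$E[\mathbf 1_{\mathcal G}\mathcal K_t]\ge cE\big[\mathbf 1_{\mathcal G}\|\omega_t^--\vartheta_t^-\|_2^2\big].$$

Because $W$ is bounded below, Bayes' formula and Pinsker's inequality also give

$$\|\omega_t-\vartheta_t\|_2^2\le C\|\omega_t^--\vartheta_t^-\|_2^2+C\mathcal K_t.$$

Summing over $t$ and combining the two choices of $\vartheta$ proves (19). ∎

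### C. RECOVERY AFTER A LOSS

**Lemma 6:** The errors at the starts of segments satisfy

$$\limsup_{I\to\infty}\frac1I\sum_{i=1}^IE\big[\bar e_i^2\mathbf 1\{|\bar e_i|>D\}\big]\le C(\ell')^8\varepsilon.\tag{20}$$

**Proof:** Consider a segment of length $L\in\{\ell,\ell'\}$, with initial error $e$ and increment $\Delta$. Always $|\Delta|\le2KL$.

Suppose that $e>4KL$. The particles cannot meet the robot. Before the first sharp row, the readings are therefore independent of all shades that the particles can reach. The occupied set $Y$ in that row, relative to the robot, has a law symmetric about $e$. Lemma 3 gives $E\psi(Y)\le E\psi^0(Y)=e$.

The second sharp row starts from one site, so (13) applies. Thus $E\Delta\le-ce^{-2/3}$. The symmetric bound holds for negative $e$.

Now use

$$E(e+\Delta)^4-e^4\le4e^3E\Delta+C(L^2e^2+L^4).$$

For a short segment and $|e|>4K\ell$, this is at most $-c|e|^{7/3}+C\ell^2e^2$. For a long segment and any $e$, it is at most $C((\ell')^2e^2+(\ell')^4)$. Since $\eta=(\ell')^{-4}$, averaging over the size gives

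$$E(e+\Delta)^4-e^4\le-e^2\qquad(|e|>r_0:=n^{61}).$$

Put $Q:=C_2(\ell')^8$ with $C_2$ large, and define

$$U(e):=(e^4+Q)\mathbf 1\{|e|>D\}.$$

There are three cases.

- If $|e|>r_0$, then $EU(e+\Delta)\le U(e)-e^2$.
- If $D<|e|\le r_0$, Lemma 4 applies to a long segment, because $r_0=(n')^{1/3}$. Hence $EU(e+\Delta)\le C(\ell')^4+Q(1-\eta+\eta\varepsilon)\le U(e)-e^2+Q\varepsilon$.
- If $|e|\le D$, Lemma 4 applies to both sizes. Hence $EU(e+\Delta)\le2Q\varepsilon$.

In every case,

$$EU(e+\Delta)-U(e)\le-e^2\mathbf 1\{|e|>D\}+2Q\varepsilon.$$

Summing over segments proves (20). ∎

### D. COMPLETION OF THE PROOF

Let $R_t$ be the larger of $D$ and the greatest distance from a particle to $x_t$. Put $\Lambda_t:=R_t^2\|\pi_t^N-\pi_t\|_1^2$. We have

$$|h(\chi_t)-\hat x_t|\le R_t\|\pi_t^N-\pi_t\|_1+\sum_{|y-x_t|>D}|y-x_t|\,\pi_t(y).$$

By (15) and Jensen's inequality, the last term has mean square at most $C\varepsilon$. Since $R_t\ge1$, it remains to bound the time average of $E\Lambda_t$.

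First consider a short segment on the event $\mathcal G$. The rows $t<n^3$ contribute at most $Cn^9$ to $\sum_t\Lambda_t$, since $R_t\le Cn^3$ there. The last two rows contribute at most $CD^2+C\ell^2\varepsilon$ in expectation.

For the other rows, use Lemma 4, (15), and

$$\|\nu_t-\pi_t\|_1\le(2D+1)^{1/2}\|\nu_t-\pi_t\|_2+(\nu_t+\pi_t)\{y:|y-x_t|>D\}.$$

On the exceptional event in Lemma 4, $\Lambda_t\le C\ell^2$. By Lemma 5, these rows contribute at most $C(D^3n+\ell^3\varepsilon)$ in expectation. The expected total is therefore at most $C(n^9+\ell^3\varepsilon)$.

Any segment of length $L$ and initial error $e$ contributes at most $4L(|e|+D+2KL)^2$. Long segments with $|e|\le D$ thus add at most $C\eta(\ell')^3\le C$ per segment in expectation. The size of a segment is independent of its initial error, and $EL^3\le2\ell^3$. By Lemma 6, starts with $|e|>D$ add at most $C\ell^3(\ell')^8\varepsilon$ per segment on average.

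The first $\lceil T/\ell\rceil$ segments cover the first $T$ rows. Hence the left side of (9) is at most

$$C\big(n^{-1}+\ell^2(\ell')^8\varepsilon\big)=C\big(n^{-1}+n^{14660}\varepsilon\big).$$

By (16) and $n=\max(n_0,\lceil N^\alpha\rceil)$, this is at most $CN^{-\alpha}$.

Finally, the expected number of blank or sharp rows in a segment is at most $n+3$. Their expected long-run fraction is at most $Cn^{-9}\le CN^{-\alpha}$. ∎
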